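# What Is the Most That a Finite Memory Can Remember About Every Past Coin Toss?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A memory with $w$ states reads $n$ fair $\pm1$ inputs under time-dependent, probabilistic update rules, and is to retain as much as possible about the input it remembers least. For one bit, Venkatesh and Franklin placed the maximin covariance between $1/n$ and $2/n$. We show that its reciprocal lies between $n-\frac12\ln n$ and $n-\frac12\ln n+\frac12$ for every $n$. For each fixed $w\ge3$, we show that the maximin and the maximum average covariance are both asymptotic to $\frac1{n\ln2}\left(\frac{\ln n}{w-2}\right)^{w-2}$. For each fixed $w\ge2$, the maximin mutual information is asymptotic to the square of the maximin covariance divided by $2\ln2$. This proves the mutual information conjecture of Venkatesh and Franklin and answers their question about several bits of memory. It also gives the exact constant in the level-one Fourier bound for read-once branching programs.

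**Index Terms**—Bernoulli sequence, finite memory, covariance, mutual information, martingale, branching program.

## I. The Storage Problem

Komlós asked how much a single bit can remember about each term of a random binary sequence. We consider his question for a memory of any fixed size.

Let $X_1,X_2,\dots$ be independent and uniform on $\{-1,1\}$. A memory with $w$ states evolves by $M_k=f_k(M_{k-1},X_k)$. The initial state $M_0$ and the rules $f_k$ may be random, independently of one another and of the inputs. With $g$ a $\pm1$-valued readout, and maxima taken over all rules and readouts, put

$$I_n(w)=\max\min_{k\le n}E\big(g(M_n)X_k\big),\qquad J_n(w)=\max\min_{k\le n}I(M_n;X_k),$$

$$K_n(w)=\max\frac1n\sum_{k=1}^nE\big(g(M_n)X_k\big).$$

Mutual information is measured in bits.

Venkatesh and Franklin [1] proved $1/n\le I_n(2)<2/n$ and $J_n(2)\ge(1+o(1))/(2n^2\ln2)$. Both lower bounds come from their harmonic rule. They conjectured that both are sharp, and left the case of several bits open. They attribute the estimate $K_n(2)=\Theta(1/n)$ to Komlós, Rejtő, and Tusnády [2].

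They also mention, without details, a construction of Komlós that exceeds $1/n$ for absolute covariances. Negating $X_k$ in $f_k$ reverses the $k$th covariance and no other, so the failure of the exact equality $I_n(2)=1/n$ should be credited to him.

A deterministic memory is a read-once branching program of width $w$. Following Brody and Verbin [3], Steinberger [4] and Steinke, Vadhan, and Wan [5] obtained bounds that amount to $K_n(w)=O((\ln n)^{w-2}/n)$; see also Agrawal [6]. This order is optimal, but their arguments do not determine the constant.

We prove the following:

$$\frac1{n-\frac12\ln n+\frac12}\le I_n(2)\le\frac1{n-\frac12\ln n}\qquad(n\ge1),$$

$$I_n(w)\sim K_n(w)\sim\frac1{n\ln2}\left(\frac{\ln n}{w-2}\right)^{w-2}\qquad(w\ge3),$$

$$J_n(w)\sim\frac{I_n(w)^2}{2\ln2}\qquad(w\ge2).$$

All asymptotic statements are for fixed $w$ as $n\to\infty$. Section II contains the proofs, which use none of the bounds just cited. Section III gives consequences and open questions.

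## II. Sharp Information Bounds

### A. Probabilistic Rules and Their Values

Let $Y$ be the indicator of a set of final states, and let $z=EY$. For the readout $2Y-1$, the $k$th covariance is $2E(YX_k)$.

By the Markov property, $Z_k=E(Y\mid M_k)$ is a martingale and $E(YX_k)=E(Z_kX_k)$. We call $Z_k$ the *value* of the state $M_k$. Let $a_k$ and $b_k$ be the least and greatest values having positive probability at epoch $k$, and set

$$x_k=z-a_k,\qquad y_k=b_k-z,\qquad t_k=x_k+y_k.$$

Each value is an average of values at the next epoch. Hence these three sequences are nondecreasing, with $x_k\le z$ and $y_k\le1-z$. For all $k$ and $l$,

$$E\big[(Z_k-a_l)(b_l-Z_k)\big]=x_ly_l-\operatorname{Var}Z_k.\tag{1}$$

Throughout, we write

$$h(z)=-z\ln z-(1-z)\ln(1-z),\qquad F(z)=\min\left\{h(z),\sqrt{z(1-z)}\right\},$$

$$\Lambda_0(n)=\frac1{\ln2},\qquad\Lambda_r(n)=\frac1{\ln2}\left(\frac{\ln n}r\right)^r\quad(r\ge1).$$

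### B. Maximin Covariance: One Bit

*Assertion 1:* If $w=2$, then

$$\min_{k\le n}|E(YX_k)|\le\frac{\sqrt{z(1-z)}}{n-\frac12\ln n}.$$

*Proof:* Call the minimum $c$, and assume $c>0$. Put $\sigma_k^2=\operatorname{Var}Z_k$, which equals $x_ky_k$ by (1). The Cauchy–Schwarz inequality gives $\sigma_k\ge c$ for $k\ge1$.

The event $Z_k=a_k$ has probability $y_k/t_k$. Conditionally on it, $X_{k+1}$ has mean zero, and the nonnegative variable $Z_{k+1}-a_{k+1}$ has mean $x_{k+1}-x_k$. The conditional mean of $Z_{k+1}X_{k+1}$ is therefore at most $x_{k+1}-x_k$ in absolute value. Treating $Z_k=b_k$ likewise, and using $t_k\ge2\sigma_k$, we get

$$c\le\frac{y_k(x_{k+1}-x_k)+x_k(y_{k+1}-y_k)}{t_k}\le\frac{\sigma_{k+1}^2-\sigma_k^2}{2\sigma_k}.$$

Thus $\sigma_k\ge c\rho_k$, where $\rho_1=1$ and $\rho_{k+1}^2=\rho_k^2+2\rho_k$. Clearly $\rho_k\le k$.

From $k$ to $k+1$, the quantity $\rho_k+\frac12\ln\rho_k$ increases by $1+\phi(\rho_k+1)$, where

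$$\phi(s)=\sqrt{s^2-1}-s+\frac14\ln\frac{s+1}{s-1}.$$

With $\xi=1/(s^2-1)$ we have $\phi'(s)=\sqrt{1+\xi}-1-\xi/2\le0$. Since $\phi(\infty)=0$, it follows that $\phi\ge0$. Hence $\rho_n\ge n-\frac12\ln\rho_n\ge n-\frac12\ln n$. Finally, $\sigma_n^2=z(1-z)$. □

The proof suggests changing only one of $x_k,y_k$ at a time, while keeping the two nearly equal.

*Example—One-Sided Updates:* Set $M_1=X_1$, and give the two states weights $\alpha_1=\beta_1=\frac12$. Given the weights at epoch $k$, put

$$W_k=\alpha_k+\beta_k,\qquad\tau_k=\frac{W_k}{2\max(\alpha_k,\beta_k)}\le1.$$

Call the state of larger weight *heavy*, breaking ties in a fixed way. Add $\tau_k$ to the weight of the other state. If $M_k$ is the heavy state and $X_{k+1}\ne M_k$, change the memory with probability $2\tau_k/W_{k+1}$, which is at most 1. Otherwise leave it alone.

By induction, the probabilities of the states are proportional to their weights. Consequently

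$$E(M_{k+1}X_{k+1})=\frac{\max(\alpha_k,\beta_k)}{W_k}\cdot\frac{2\tau_k}{W_{k+1}}=\frac1{W_{k+1}}.$$

Also, $E(M_{k+1}\mid M_k)$ is affine in $M_k$ with slope $W_k/W_{k+1}$, so each earlier covariance is multiplied by this ratio. Hence $E(M_nX_k)=1/W_n$ for all $k\le n$. For $n=1,2,3,4$ the common covariance is $1,\frac12,\frac38,\frac9{32}$.

**Theorem 1:** For all $n\ge1$,

$$n-\tfrac12\ln n\le\frac1{I_n(2)}\le n-\tfrac12\ln n+\tfrac12.$$

*Proof:* The first inequality follows from Assertion 1, since $2\sqrt{z(1-z)}\le1$. For the second we bound $W_n$; the case $n=1$ is clear.

As $\tau_k\le1$, the two weights never differ by more than 1. Thus $R_k=\sqrt{4\alpha_k\beta_k+1}$ satisfies $R_k\ge W_k$ and $R_2=2$, and

$$R_{k+1}^2=R_k^2+2W_k\le(R_k+1)^2-1.$$

For $k\ge2$ this gives $R_k\le k$, and then $R_{k+1}\le R_k+1-\frac1{2(k+1)}$. Therefore

$$W_n\le n-\frac12\sum_{k=3}^n\frac1k\le n-\frac12\ln n+\frac12,$$

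where we used $\sum_{k\le n}1/k\ge\ln n+\frac12$. □

*Remark:* The one-sided rule does not depend on the horizon $n$, and it beats the harmonic rule for every $n\ge3$.

### C. Maximum Average Covariance

We argue by induction on the number of states, alternating between two kinds of deterministic device. Each has a fixed initial state and a *length* $n$, the number of inputs available.

- A *$w$-memory* is a deterministic memory with $w$ states and output $Y\in\{0,1\}$.
- An *$r$-machine* is, at each epoch, either in one of at most $r$ *live* states or halted with a payoff $Y\in[0,1]$. The epoch, live state, and input determine the next live state or the payoff. The machine must halt by epoch $n$.

For either device, let $Z_k=E(Y\mid X_1,\dots,X_k)$ and $z=Z_0$. The steps are symmetric: $Z_{k+1}-Z_k=\delta X_{k+1}$, where $\delta$ depends on the epoch and the state. The *variation* is

$$V=\sum_{k<n}E|Z_{k+1}-Z_k|\ \ge\ \sum_{k\le n}|E(YX_k)|.\tag{2}$$

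Let $u_r(n)$ be the least constant such that $V\le u_r(n)h(z)$ for all $r$-machines of length $n$. It is nondecreasing in $n$, and it is finite because $V\le n\min(z,1-z)$.

We shall cut trajectories into *pieces* at stopping times. Suppose that, given the history up to the start of a piece:

- the decision to stop depends only on the epoch and the state;
- at each epoch the piece continues from at most $r$ states;
- it lasts at most $T$ steps, and all its values, including the last, lie in $[\alpha,\beta]$.

After rescaling, the piece is an $r$-machine whose payoff is its last value. If it starts at the value $v$, its conditional expected variation is therefore at most

$$u_r(T)\,(\beta-\alpha)\,h\!\left(\frac{v-\alpha}{\beta-\alpha}\right).\tag{3}$$

*Assertion 2:* $u_1(n)\le1/\ln2$.

*Proof:* Use induction on the length. If both first transitions lead to the live state, the first step contributes nothing. Otherwise one transition halts with some payoff $q$, and the other leads to some value $p$. It suffices to show that

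$$h\!\left(\frac{p+q}2\right)-\frac{h(p)}2-\frac{|p-q|}2\ln2\ge0.$$

The left side is concave in $q$, so by symmetry we may take $q=0$. It then equals $\frac12(1-p)\ln(1-p)-(1-\frac p2)\ln(1-\frac p2)$, which is nonnegative by convexity of $s\ln s$. □

The next assertion combines three known ideas: the interchange of transitions in [3], the optimality of threshold quantizers (see [7]), and Siegmund's duality for monotone chains [8].

*Assertion 3:* Let $A,B\ge0$. The inequality $V\le Ah(z)+B$ holds for all $r$-machines of length $n$ if and only if it holds for all $(r+1)$-memories of length $n$.

*Proof:* The concave function $Ah+B$ is the infimum of its tangent lines. It is thus enough to show that, for each real $\lambda$, the maximum of $V-\lambda z$ is the same in the two classes.

Put $S=X_1+\dots+X_n$. We always have $E(YS)\le V$. Interchanging the two transitions wherever $\delta<0$ preserves $V$ and $z$ and produces equality. We may therefore maximize $E[Y(S-\lambda)]$ instead. This is affine in each payoff, so we may assume that machines have payoffs 0 and 1 only. We regard these as two absorbing states.

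We make an optimal device monotone, treating the epochs $k=1,\dots,n$ in turn. All states of a memory count as live. Suppose the live states $i$ at epoch $k-1$ are ordered so that

$$s_i=E(X_1+\dots+X_{k-1}\mid\text{state }i)$$

is nondecreasing. For each state $j$ at epoch $k$, define the affine function

$$L_j(\xi)=E\big[Y(\xi+X_{k+1}+\dots+X_n-\lambda)\big],$$

where the device is run from $j$. Order these states by the slopes of the $L_j$, which lie in $[0,1]$. In a machine, put the halted states 0 and 1 first and last.

Let $j(\xi)$ be the first state maximizing $L_j(\xi)$. Since the slopes are ordered, $j(\xi)$ is nondecreasing. Send the live state $i$, on input $x$, to $j(s_i+x)$. This cannot decrease the objective, and for each $x$ the transition now preserves order. Discard any live states that are no longer reached. Each new $s_j$ is an average of points $\xi$ with $j(\xi)=j$, so these means are again ordered, and we can proceed to the next epoch.

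Now let $U_k$ be the set of states at epoch $k$ from which $X_{k+1},\dots,X_n$ lead to $Y=1$. It is an upper segment of the order, and $U_{k-1}$ is determined by $U_k$ and $X_k$. Thus $U_n,\dots,U_0$ is a device that computes $Y$ from the reversed input sequence.

For an $r$-machine, $U_k$ contains the top state and omits the bottom one. There are at most $r+1$ possibilities, so we obtain an $(r+1)$-memory. For an $(r+1)$-memory there are at most $r+2$ possibilities, of which the empty and full sets are absorbing, so we obtain an $r$-machine. Reversal leaves $S$ unchanged, and the two maxima agree. □

An additive error in such a bound can be removed.

*Assertion 4:* Suppose $V\le Ah(z)+B$ for all $r$-machines of length $n$, with $A,B\ge0$. Then for every $\kappa\ge2$,

$$u_r(n)\le\frac{1+\ln2\kappa}{\ln\kappa}\,A',\qquad\text{where }A'=A+\frac B{h(1/(2\kappa))}.$$

*Proof:* Denote the claimed bound by $u$. We prove $V\le uh(z)$ by induction on the length, up to $n$. If $1/(2\kappa)\le z\le1-1/(2\kappa)$, then $V\le A'h(z)$ and we are done. By symmetry it remains to treat $0<z<1/(2\kappa)$.

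Stop at the first epoch $\tau$ with $Z_\tau\ge\kappa z$, or at the end. Symmetry of the steps and nonnegativity give $Z_{k+1}\le2Z_k$, so the values up to $\tau$ lie in $[0,2\kappa z]$. Rescaling, the variation up to $\tau$ is at most

$$2\kappa z\,A'h(1/(2\kappa))\le A'z(1+\ln2\kappa)=uz\ln\kappa.$$

The derivative of $h(v)/v$ is $v^{-2}\ln(1-v)\le-1/v$. By the induction hypothesis and $EZ_\tau=z$, the remaining variation is at most

$$uE\big[h(Z_\tau);Z_\tau\ge\kappa z\big]\le uz\,\frac{h(\kappa z)}{\kappa z}\le u\big(h(z)-z\ln\kappa\big).$$

Adding the two bounds completes the induction. □

The main step removes the two extreme states of a memory.

*Assertion 5:* Let $r\ge1$, and suppose $u_r(n)\le(1+o(1))\Lambda_{r-1}(n)$. Then, uniformly over $(r+2)$-memories of length $n$,

$$V\le\big(F(z)+o(1)\big)\Lambda_r(n).$$

*Proof:* Fix $0<\varepsilon<1$. Choose $\kappa\ge1$ so that $h(p/\kappa)\le\varepsilon h(p)$ for all $p\le\frac12$. This is possible because $p\ln(1/p)\le h(p)\le p\ln(e/p)$.

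*1) Stages.* Define

$$\eta_k=\frac{E[(Z_k-a_k)(b_k-Z_k)]}{t_k},$$

with $\eta_k=0$ if $t_k=0$. Divide time into consecutive stages, starting at epoch 0. A stage that starts at $s$ ends at the first $s'>s$ with $\eta_{s'}\le\varepsilon(t_{s'}-t_s)$, or at $n$ if there is none. For this stage write $T=s'-s$ and $\Delta=t_{s'}-t_s$. Since $\eta_0=0$, summing over stages gives

$$\sum T=n,\qquad\sum\Delta\le1,\qquad\sum\eta_s\le\varepsilon.\tag{4}$$

Stages with $t_{s'}=0$ have no variation and are ignored.

Fix a stage. We have $\eta_l\le E\min(Z_l-a_l,b_l-Z_l)$. Hence:

$(*)$ At each epoch $l$ with $s<l<s'$, there are three states whose values differ pairwise by more than $\varepsilon(t_l-t_s)$.

Put $d(v)=\min(v-a_s,b_s-v)$, which may be negative. Call the step from $k$ to $k+1$ *far* if $d(Z_k)>\kappa\Delta$, and *near* otherwise.

*2) Near steps.* For a near step let

$$\nu_k=\max\{t_{k+1}-t_s,\ d(Z_k)\}\in[0,\kappa\Delta].$$

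If $\nu_k=0$, then $Z_k\in\{a_{k+1},b_{k+1}\}$ and the step is zero. Otherwise $R/2<\nu_k\le R$ for exactly one $R=2^{-i}\kappa\Delta$, $i\ge0$, and we say that the step has class $R$.

Fix $R$, put $\rho=\varepsilon R/4$, and let $k_R$ be the last epoch in $[s,s']$ with $t_{k_R}-t_s\le R$. Every step of class $R$ starts before $k_R$. Begin a piece at each such step that is not already in a piece for this $R$. If the piece begins at $k$, end it at the first $l>k$ with $|Z_l-Z_k|\ge\rho$ or $l=k_R$.

At each epoch $l$ with $k<l<k_R$, the piece continues from at most $r$ states. There are two cases.

- If $t_{k+1}-t_s>R/2$, the three values in $(*)$ are more than $2\rho$ apart. At least two of them lie outside $(Z_k-\rho,Z_k+\rho)$.
- If $d(Z_k)>R/2$, that interval lies within $(a_s,b_s)$. It omits both $a_l$ and $b_l$.

Since $d(Z_k)\le R$, the piece starts either at most at $a_s+R$ or at least at $b_s-R$. Consider the first kind. All values up to epoch $k_R$ are at least $a_s-R$, and the piece continues only from values below $a_s+R+\rho$. As the steps are symmetric, the whole piece lies in $[a_s-R,a_s+4R]$. By (3), its expected variation is at most $5Ru_r(n)$.

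To count these pieces, consider the submartingale $\max(a_s+4R-Z_l,0)^2$, which is at most $25R^2$ up to epoch $k_R$. Over a piece of the first kind, its expected increase equals the expected squared displacement of $Z$. The expected number of such pieces with displacement at least $\rho$ is thus at most $25R^2/\rho^2=400/\varepsilon^2$. The second kind is symmetric, and at most one piece ends with a smaller displacement.

Class $R$ therefore contributes at most $5R(1+800/\varepsilon^2)u_r(n)$. Sum over $R$, and then over stages by (4). The near steps contribute

$$V_{\rm near}\le10\kappa(1+800/\varepsilon^2)\,u_r(n)=O_\varepsilon\big((\ln n)^{r-1}\big).\tag{5}$$

*3) Far steps.* Let $H(v)=t_{s'}\,h((v-a_{s'})/t_{s'})$. Form a new family of pieces, beginning one at each far step not already in one. End it at the first $l$ with $d(Z_l)\le0$ or $l=s'$. Such a piece never continues from a state of value $a_l$ or $b_l$. By (3), its expected variation is at most $u_r(T)H(Z_{\rm start})$.

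A piece starts more than $\kappa\Delta$ from both $a_{s'}$ and $b_{s'}$. If it ends before $s'$, it ends within $\Delta$ of one of them, so $H(Z_{\rm end})\le\varepsilon H(Z_{\rm start})$. Summing over the pieces of the stage,

$$\sum H(Z_{\rm end})\le\varepsilon\sum H(Z_{\rm start})+H(Z_{s'}).$$

On the other hand, $H(Z_l)$ is a supermartingale during the stage, so

$$E\sum\big[H(Z_{\rm start})-H(Z_{\rm end})\big]\le EH(Z_s)-EH(Z_{s'}).$$

Together these give $(1-\varepsilon)E\sum H(Z_{\rm start})\le EH(Z_s)$.

From $p^2\ln(1/p)\le p(1-p)$ and its counterpart for $1-p$, we have

$$h(p)\le p(1-p)\left(2+\ln\frac1{p(1-p)}\right).$$

Since $t_{s'}\le1$, Jensen's inequality yields $EH(Z_s)\le D(2+\ln(1/D))$, where

$$D=\frac{E[(Z_s-a_{s'})(b_{s'}-Z_s)]}{t_{s'}}\le\frac{x_{s'}y_{s'}-x_sy_s}{t_{s'}}+\eta_s.\tag{6}$$

The inequality in (6) follows from (1). Note that $D\le1$. Summing over the stages with $D>0$,

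$$V_{\rm far}\le\frac1{1-\varepsilon}\sum u_r(T)\,D\left(2+\ln\frac1D\right).\tag{7}$$

*4) Summation.* Join the points $(x_s,y_s)$ at the ends of successive stages by line segments, and continue to $(z,1-z)$. Along this nondecreasing path from the origin,

$$\frac{d(xy)}{x+y}\le d\sqrt{xy}$$

and

$$\frac{d(xy)}{x+y}\le\ln\frac{x+y}x\,dx+\ln\frac{x+y}y\,dy=d\left[(x+y)\,h\!\left(\frac x{x+y}\right)\right].$$

On the segment for a stage, $x+y\le t_{s'}$. Hence (4) and (6) give $\sum D\le F(z)+\varepsilon$.

By hypothesis, there is a constant $C\ge e^r$ such that for all $T\ge1$,

$$u_r(T)\le u_r(CT)\le(1+\varepsilon)\Lambda_{r-1}(CT).$$

The arithmetic–geometric mean inequality gives $\Lambda_{r-1}(CT)\ln(1/D)\le\Lambda_r(CT/D)$. The function $\Lambda_r$ is increasing and concave on $[C,\infty)$, so $\Lambda_r(\xi)\le\Lambda_r(Cn)+\xi\Lambda_r'(Cn)$ there. Using $\sum T=n$,

$$\sum D\,\Lambda_r(CT/D)\le(F(z)+\varepsilon)\Lambda_r(Cn)+Cn\,\Lambda_r'(Cn).$$

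With (5) and (7), this shows that

$$V\le\frac{1+\varepsilon}{1-\varepsilon}\,(F(z)+\varepsilon)\,\Lambda_r(n)+O_\varepsilon\big((\ln n)^{r-1}\big).$$

The implied constant does not depend on the memory, and $\varepsilon$ is arbitrary. □

**Theorem 2:** For each $r\ge1$, $u_r(n)\le(1+o(1))\Lambda_{r-1}(n)$. For each $w\ge3$, uniformly over probabilistic rules with $w$ states and indicators $Y$ of sets of final states,

$$\sum_{k=1}^n|E(YX_k)|\le(1+o(1))\,\Lambda_{w-2}(n)\,F(z).\tag{8}$$

In particular, $nK_n(w)\le(1+o(1))\Lambda_{w-2}(n)$.

*Proof:* Assertion 2 is the case $r=1$ of the first claim. Assume the claim for $r$. By Assertions 5 and 3, every $(r+1)$-machine satisfies $V\le\Lambda_r(n)h(z)+o(\Lambda_r(n))$, uniformly. Apply Assertion 4, letting $n\to\infty$ and then $\kappa\to\infty$. This proves the claim for $r+1$.

A $w$-memory now satisfies two bounds. Assertion 3 gives $V\le u_{w-1}(n)h(z)$, and Assertion 5 gives $V\le(F(z)+o(1))\Lambda_{w-2}(n)$. Use the first in fixed neighborhoods of 0 and 1 on which $F=h$. Use the second elsewhere, where $F$ is bounded away from zero. By (2), this proves (8) for deterministic rules.

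For probabilistic rules, condition on $M_0,f_1,\dots,f_n$ and use the concavity of $F$. The last statement follows from $2F\le1$. □

*Remark:* For $w=2$, Assertions 2 and 3 and the same conditioning give

$$\sum_{k=1}^n|E(YX_k)|\le h(z)/\ln2.\tag{9}$$

### D. Maximin Covariance: Larger Memories

To attain Theorem 2 at every input simultaneously, we trigger one-sided updates by rare events. The events are iterates of the tribes function [9]. Formulas of this kind are also used in the coin problem [3], [4].

*Example—Nested Rare Events:* Let $r=w-2\ge1$, and let $n$ be large. Define $\lambda$ by $e^{r\lambda}=n/(\ln n)^{r+1}$, so that $\lambda\sim(\ln n)/r$.

Let $G_1$ indicate that $m_1=\lceil\lambda/\ln2\rceil$ consecutive inputs all equal 1. Given $G_i$ with mean $q_i$, let $m_{i+1}$ be the least integer with $(1-q_i)^{m_{i+1}}\le e^{-\lambda}$. Let $G_{i+1}$ indicate that $G_i(-\mathbf x)=0$ on each of $m_{i+1}$ consecutive subblocks $\mathbf x$.

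Then $e^{-\lambda}/2\le q_i\le e^{-\lambda}$ and $m_{i+1}=O(\lambda e^\lambda)$. The block length $N=m_1\cdots m_r$ therefore satisfies

$$N/q_r=O(\lambda^re^{r\lambda})=O(n/\ln n).\tag{10}$$

By symmetry, $G_i$ has the same covariance with each of its inputs. Write the sum of these covariances as $q_i\gamma_i$. Then $\gamma_1=m_1$ and

$$\gamma_{i+1}=\frac{m_{i+1}q_i}{1-q_i}\,\gamma_i\ge m_{i+1}\ln\frac1{1-q_i}\,\gamma_i\ge\lambda\gamma_i.$$

Hence $\gamma_r\ge\lambda^r/\ln2\sim\Lambda_r(n)$.

An $i$-machine computes $G_i$. This is clear for $i=1$. For $G_{i+1}$, run the machine for $G_i$ on each negated subblock. When it returns 1, halt with payoff 0. When it returns 0, wait for the next subblock in one additional live state, or halt with payoff 1 if no subblock remains.

**Theorem 3:** For each $w\ge3$,

$$I_n(w)\sim K_n(w)\sim\frac1{n\ln2}\left(\frac{\ln n}{w-2}\right)^{w-2}.$$

*Proof:* Since $I_n(w)\le K_n(w)$, Theorem 2 leaves only the lower bound on $I_n(w)$.

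Use two *resting* states, with readouts $-1$ and $1$, together with the $r$ live states of the example. Give each resting state weight $1/(2q_r)$, and choose between them initially by a fair coin. Divide the inputs into $\lceil n/N\rceil$ blocks of length $N$. Any missing inputs are placed at the front and simulated in the choice of $M_0$. Put $W_j=1/q_r+j$.

Suppose that at the start of block $j$ the heavy resting state is $-1$. If the memory is in that state, it evaluates $G_r$ on the block. On payoff 1 it moves to the resting state $1$ with probability $1/(q_rW_j)$. In all other cases it returns to $-1$. It then rests until the block ends. A memory that starts the block in state $1$ stays there. If the heavy state is $1$, negate the inputs and exchange the roles of the resting states. In either case, add 1 to the smaller weight.

As in Section II-B, the probabilities of the resting states remain proportional to their weights, and block $j$ multiplies all earlier covariances by $W_{j-1}/W_j$. The heavy state has probability at least $\frac12$. So at the end of block $j$, each input of that block has covariance at least

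$$2\cdot\frac12\cdot\frac1{q_rW_j}\cdot\frac{q_r\gamma_r}N=\frac{\gamma_r}{NW_j}$$

with the readout. After the last block, every covariance is at least $\gamma_r/(n+N+N/q_r)$. By (10), this is at least $(1-o(1))\Lambda_r(n)/n$. □

### E. Maximin Mutual Information

Mutual information involves the whole final state, which might say more than any binary readout. We show that it does not, to leading order.

**Theorem 4:** For each $w\ge2$, $J_n(w)\sim I_n(w)^2/(2\ln2)$. For one bit, more precisely,

$$J_n(2)=\frac1{2\ln2}\left(n-\tfrac12\ln n+O(1)\right)^{-2}.$$

*Proof:* Let $\pi_i=P\{M_n=i\}$, omitting states with $\pi_i=0$. Define

$$c_k(i)=E\big(1_{\{M_n=i\}}X_k\big),\qquad\|c\|^2=\sum_i\frac{c(i)^2}{\pi_i}.$$

With $\theta_i=c_k(i)/\pi_i$, we have

$$I(M_n;X_k)\ln2=\sum_i\pi_i\sum_{j\ge1}\frac{\theta_i^{2j}}{2j(2j-1)}.$$

It follows that

$$\|c_k\|^2\le2\ln2\cdot I(M_n;X_k)\le\sum_i\frac{c_k(i)^2}{\pi_i}\,(1+\theta_i^2).\tag{11}$$

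The Cauchy–Schwarz inequality gives $|E(g(M_n)X_k)|\le\|c_k\|$. Hence $J_n(w)\ge I_n(w)^2/(2\ln2)$, and only the upper bounds remain.

*One bit.* Let $Y$ indicate the less likely final state. If $z<n^{-3}$, then $I(M_n;X_k)\le h(z)/\ln2=o(n^{-2})$. Otherwise choose $k$ to minimize $|E(YX_k)|$. Assertion 1 gives $\|c_k\|\le1/(n-\frac12\ln n)$, and (9) gives $\theta_i=O((\ln n)/n)$. The result follows from (11) and Theorem 1.

*Larger memories.* Put $r=w-2$, $\Lambda=\Lambda_r(n)$, $\delta=(\ln n)^{-1/4}$, and $\beta=(\ln n)^{-1/8}$. Write $c_k=c_k'+c_k''$, where $c_k'$ keeps the coordinates with $\pi_i\ge\beta$. By (8),

$$\sum_k\|c_k''\|\le(1+o(1))\Lambda\sum_{\pi_i<\beta}\frac{h(\pi_i)}{\sqrt{\pi_i}}=o(\Lambda).\tag{12}$$

Fix $0<\varepsilon<1$. It suffices to find $k$ such that

$$\|c_k'\|+2\|c_k''\|\le\frac{(1+o(1))\Lambda}{(1-\varepsilon)n}.\tag{13}$$

Indeed, for this $k$ we have $|\theta_i|\le\|c_k'\|/\sqrt\beta\to0$ when $\pi_i\ge\beta$, while $|\theta_i|\le1$ always. The right side of (11) is then at most $1+o(1)$ times the square of (13), and Theorem 3 finishes the proof.

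Let $P_s(j)$ be the distribution of $M_n$ given $M_s=j$, regarded as a Euclidean vector. Put $s_0=\lceil(1-\varepsilon)n\rceil$.

*Case 1: At every epoch $s\ge s_0$, three of the vectors $P_s(j)$ are pairwise at least $\delta$ apart.*

Starting at $s_0$, cut the vector martingale $P_s(M_s)$ into consecutive pieces. End each piece when the martingale is at distance at least $\delta/2$ from the start of that piece, or at $n$. By orthogonality of increments, the expected number of pieces is at most $1+4/\delta^2$. At each epoch, a piece continues from at most $r$ states.

Condition on the history up to the start of a piece. Its increment has zero covariance with the inputs already read. Once the later update rules are also fixed, each coordinate of its final vector is the payoff of an $r$-machine. By (2), the absolute covariances of that coordinate with the later inputs sum to at most $u_r(n)$.

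For $k>s_0$, the vector $c_k$ is the covariance of $X_k$ with the sum of these increments. Therefore

$$\sum_{k>s_0}\|c_k'\|\le w\beta^{-1/2}(1+4/\delta^2)\,u_r(n)=o(\Lambda).$$

Together with (12), this gives (13) for some $k>s_0$.

*Case 2: At some epoch $s\ge s_0$ there is no such triple.*

Then there are distributions $P$ and $Q$ such that every $P_s(j)$ lies within $\delta$ of one of them. Assign each state to such a distribution. Let $Y$ indicate that $M_s$ is assigned to $P$, and put $z=EY$. For $k\le s$, the Markov property gives

$$c_k=\sum_jE\big(1_{\{M_s=j\}}X_k\big)P_s(j)=E(YX_k)(P-Q)+e_k.$$

By (8), applied to each state at epoch $s$, the Euclidean norms of the errors $e_k$ sum to $O(\delta\Lambda)$.

If $\pi_i\ge\beta$, then $zP_i+(1-z)Q_i\le\pi_i+\delta\le(1+\delta/\beta)\pi_i$. Also

$$z(1-z)(P_i-Q_i)^2\le\big(zP_i+(1-z)Q_i\big)\big((1-z)P_i+zQ_i\big).$$

Dividing by $\pi_i$ and summing,

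$$z(1-z)\sum_{\pi_i\ge\beta}\frac{(P_i-Q_i)^2}{\pi_i}\le1+\frac\delta\beta.$$

Now apply (8) to $Y$, using $F(z)\le\sqrt{z(1-z)}$. We obtain

$$\sum_{k\le s}\|c_k'\|\le(1+o(1))\Lambda+O\big(\delta\Lambda/\sqrt\beta\big)=(1+o(1))\Lambda.$$

Since $s\ge(1-\varepsilon)n$, this and (12) give (13) for some $k\le s$. □

*Remark:* In particular, $J_n(2)\sim1/(2n^2\ln2)$, as conjectured in [1].

## III. Related Issues

Taking $w=2^m$ settles the $m$-bit problem of [1] to leading order. Two bits, for instance, give

$$I_n(4)\sim\frac{(\ln n)^2}{4n\ln2},\qquad J_n(4)\sim\frac{(\ln n)^4}{32\,n^2(\ln2)^3}.$$

The interleaving strategy of [1] gives mutual information asymptotic to $2/(n^2\ln2)$.

The average covariance is maximized by deterministic rules. Hence $nK_n(w)$ is the largest sum of absolute level-one Fourier coefficients of a $\pm1$-valued read-once branching program of width $w$ and length $n$. For $w\ge3$, Theorem 3 replaces the estimate $O((\ln n)^{w-2})$ of [4], [5] by the asymptotic value $\Lambda_{w-2}(n)$. The optimal programs in the proof of Assertion 3 compute monotone functions, so this is also the asymptotic value of the largest total influence of a monotone function of width $w$. For width three it is $\log_2n$.

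The equivalence $I_n(w)\sim K_n(w)$ fails for one bit. Alternating conjunctions and disjunctions have covariances whose sum tends to $4/3$ [10], whereas $nI_n(2)\to1$ by Theorem 1.

Several questions remain. Theorem 1 confines $1/I_n(2)$ to an interval of length $\frac12$ but does not give its exact value. Theorems 2–4 are for fixed $w$, and we have not determined how fast $w$ may grow with $n$ before the formulas change. The corresponding constants for biased or real-valued inputs are not treated here.

## References

[1] S. S. Venkatesh and J. Franklin, "How much information can one bit of memory retain about a Bernoulli sequence?" *IEEE Trans. Inform. Theory*, vol. 37, 1991.

[2] J. Komlós, L. Rejtő, and G. Tusnády, "Learning with finite memory," as cited in [1].

[3] J. Brody and E. Verbin, "The coin problem and pseudorandomness for branching programs," in *Proc. 51st IEEE Symp. Foundations of Computer Science*, 2010, pp. 30–39.

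[4] J. Steinberger, "The distinguishability of product distributions by read-once branching programs," in *Proc. IEEE Conf. Computational Complexity*, 2013.

[5] T. Steinke, S. Vadhan, and A. Wan, "Pseudorandomness and Fourier growth bounds for width 3 branching programs," arXiv:1405.7028, 2014.

[6] R. Agrawal, "Coin theorems and the Fourier expansion," arXiv:1906.03743, 2019.

[7] J. N. Tsitsiklis, "Extremal properties of likelihood-ratio quantizers," *IEEE Trans. Commun.*, vol. 41, pp. 550–558, 1993.

[8] D. Siegmund, "The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes," *Ann. Probab.*, vol. 4, pp. 914–924, 1976.

[9] M. Ben-Or and N. Linial, "Collective coin flipping, robust voting schemes and minima of Banzhaf values," in *Proc. 26th IEEE Symp. Foundations of Computer Science*, 1985, pp. 408–416.

[10] J. G. Klotz, R. Heckel, and S. Schober, "Bounds on the average sensitivity of nested canalizing functions," *PLoS ONE*, vol. 8, e64371, 2013.
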